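\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short pathwise proof of the zig-zag limit of\\ Lifted Metropolis-Hastings in the Curie-Weiss model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{BR} it was shown that the magnetization of the Curie-Weiss model under Lifted Metropolis-Hastings converges to a zig-zag process, with jump rate $n^{1/2}$ at supercritical temperature and $n^{3/4}$ at the critical temperature. A short self-contained proof is given, which treats the two regimes together. Concentration inequalities, the Feller property and convergence of generators are replaced by one summation by parts and the law of large numbers for one Poisson process. The convergence obtained is almost sure and locally uniform, with switching times that eventually coincide with those of the limit. The result is also extended to subcritical temperature with non-zero external field.
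\end{abstract}

\section{Introduction}

Reversible Markov chain Monte Carlo methods tend to explore their state space diffusively. One remedy is to `lift' the chain by adding a direction variable which changes only rarely; see \cite{CLP} and \cite{DHN}. In \cite{TCV} this idea is turned into a general algorithm, \emph{Lifted Metropolis-Hastings (LMH)}, and a considerable speed-up is observed numerically for the Curie-Weiss model. The explanation is the main result of \citet[Theorems 3 and 4]{BR}: on the square root of the time scale needed by Metropolis-Hastings, the magnetization under LMH converges to a piecewise deterministic \emph{zig-zag process}. That process has since become a sampling method in its own right, see the survey \cite{Survey}.

The original proof goes through convergence of generators. The transition probabilities are Taylor expanded, case by case, on windows that grow with the number of spins. The chain is confined to these windows by the concentration inequalities of \cite{Chatterjee} and \cite{CD}. The limit is shown to be Feller by a maximal coupling, and \citet[Corollary 4.8.7]{EK} is applied, the limit law of the magnetization being taken as known. We know of no other proof written out for this model.

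Our aim is to prove the same result without any of these tools. Two observations make this possible.
\begin{itemize}
\item[(i)] The \emph{distance travelled} by the lifted chain converges whatever its direction does, because the speed is bounded and is asymptotically the same in both directions. Position and direction can therefore be treated one after the other. The first needs only the law of large numbers, and the second reduces to finitely many strict inequalities.
\item[(ii)] In terms of the hyperbolic tangent, the switching rate has a closed form, up to an error that is uniformly small on the whole state space. This one formula gives the limiting rates in both regimes and, with detailed balance, the limit of the invariant distribution.
\end{itemize}

The devices with which we exploit these observations are well known. The representation of a jump process by a time-changed Poisson process is that of \cite{Kurtz}, and thinning is due to \cite{LS}. In \cite{LTT} and \cite{BBD} a piecewise deterministic process is coupled to its numerical approximation by thinning common points. General theorems on piecewise deterministic limits of jump processes are given in \cite{CDMR} and \cite{FLZ}, and in \cite{Huguet} such limits are obtained in the uniform topology by a coupling through Poisson random measures. The limit law of the magnetization is classical (\citealp{SG,EN}). The identity from which we rederive it is the starting point of Stein's method of exchangeable pairs, as applied to this model in \cite{Chatterjee}, \cite{EL} and \cite{CS}. No result of these papers is assumed below.

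The closest direct argument is \citet[Theorem 3]{Monmarche}, where a lifted walk on $\mathbb Z$ is shown to converge to the zig-zag process. There the successive switching times are shown to converge, and are then aligned by a Skorohod time change. That walk has deterministic speed, a fixed potential and a deterministic starting point, so the theorem does not cover the present chain. Here no alignment is needed, since the switching times are eventually equal.

\subsection{Outline}
The model, the chain and the limiting process are defined in Section~\ref{sec:prelim}. In Section~\ref{sec:result} we state the result of Bierkens and Roberts in a pathwise form (Theorem~\ref{thm:main}), followed by its extension to subcritical temperature (Theorem~\ref{thm:sub}). The whole proof of Theorem~\ref{thm:main} is in Sections~\ref{sec:rates}--\ref{sec:coupling}, which deal with the rates (Lemma~\ref{lem:rates}), the invariant distribution (Lemma~\ref{lem:invariant}) and the paths (Lemma~\ref{lem:paths}). Section~\ref{sec:sub} proves the extension. The diffusion limit of Metropolis-Hastings and the exponential ergodicity of the zig-zag process are separate results of \cite{BR} which we do not revisit.

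\section{Preliminaries}
\label{sec:prelim}

\subsection{The Curie-Weiss model}
For $x \in \{-1,1\}^n$ let $m^n(x) = \frac1n \sum_{i=1}^n x_i$ be the magnetization. The Curie-Weiss distribution with inverse temperature $\beta$ and external field $h$ is
\[ \pi^n(x) \propto \exp\left( \beta n \left( \half m^n(x)^2 + h\, m^n(x) \right) \right). \]
Unless stated otherwise, the temperature is either \emph{supercritical} ($0 \leq \beta < 1$, $h \in \R$) or \emph{critical} ($\beta = 1$, $h = 0$). Put
\[ \theta(m) := \tanh(\beta(m+h)). \]
The function $m - \theta(m)$ has derivative $1 - \beta(1 - \theta(m)^2)$, so it is strictly increasing. It is negative at $-1$ and positive at $1$, and we denote its unique zero by $m_0$. At the critical temperature $m_0 = 0$.

Given $\gamma \in (0,1)$, let $\mu^n$ be the law under $\pi^n$ of the rescaled magnetization $n^{\gamma}(m^n - m_0)$. Its support $X^n \subset [-2n^{\gamma}, 2n^{\gamma}]$ is a finite grid of mesh
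\[ \eps_n := 2 n^{\gamma - 1}. \]
Whenever $y \in X^n$ and $m$ occur in the same formula, they are related by $m = m_0 + n^{-\gamma} y$.

\subsection{Metropolis-Hastings (MH)}
MH proposes to flip a uniformly chosen spin, and accepts the resulting move $x \to x'$ with probability $1 \wedge (\pi^n(x')/\pi^n(x))$. For $j = \pm 1$, the rescaled magnetization therefore moves from $y$ to $y + j \eps_n$ with probability
\begin{equation}\label{eq:p}
 p^n_j(y) = \half (1 - jm) \left( 1 \wedge e^{2 j \beta (m+h) + 2\beta/n} \right).
\end{equation}
Summing the detailed balance equations of MH over configurations gives
\begin{equation}\label{eq:balance}
 \mu^n(y)\, p^n_+(y) = \mu^n(y + \eps_n)\, p^n_-(y + \eps_n),
\end{equation}
where terms at points outside $X^n$ are read as zero.

\subsection{Lifted Metropolis-Hastings (LMH)}
LMH has state space $X^n \times \{-1,1\}$. From $(y,j)$ it \emph{steps} to $(y + j\eps_n, j)$ with probability $p^n_j(y)$, it \emph{switches} to $(y,-j)$ with probability $(p^n_{-j}(y) - p^n_j(y))^+$, and otherwise it stays put. Here $s^+ = \max(0,s)$. The distribution $\half \mu^n \otimes (\delta_{-1} + \delta_{+1})$ is invariant: by~\eqref{eq:balance}, the flows into and out of $(y,j)$ both equal $\half \mu^n(y) \max(p^n_+(y), p^n_-(y))$.

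We write $(Y^n, J^n)$ for the continuous time chain that makes these transitions at rate $n^{1-\gamma} = 2/\eps_n$. In terms of
\[ a_n(y,j) := 2 p^n_j(y) \in [0,2] \quad \mbox{and} \quad b_n(y) := n^{1-\gamma} \left( p^n_-(y) - p^n_+(y) \right), \]
this chain
\begin{equation}\label{eq:chain}
 \mbox{steps at rate } a_n(y,j)/\eps_n \quad \mbox{and switches at rate } (j\, b_n(y))^+.
\end{equation}

\subsection{The zig-zag process}
Let $a > 0$ and let $b : \R \to \R$ be continuous. The zig-zag process $(Y,J)$ is the Markov process on $\R \times \{-1,1\}$ with generator
\begin{equation}\label{eq:L}
 L\varphi(y,j) = a j \frac{\partial \varphi}{\partial y}(y,j) + (j\, b(y))^+ \left( \varphi(y,-j) - \varphi(y,j) \right).
\end{equation}
It is constructed as follows \citep[Section 5.1]{BR}. From $(y,j)$ the position moves with velocity $aj$ until a random time with survival function
\begin{equation}\label{eq:survival}
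 t \mapsto \exp\left( - \int_0^t (j\, b(y + ajs))^+ \, ds \right).
\end{equation}
Then $J$ changes sign and the procedure is repeated. We use only this description.

\section{Pathwise scaling limit for Lifted Metropolis-Hastings}
\label{sec:result}

Fix the parameters according to the following table.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|c|c|c|} \hline
 & $\gamma$ & jump rate & $k$ & $a$ & $l$ \\ \hline\hline
 $0 \leq \beta < 1$, $h \in \R$ & $1/2$ & $n^{1/2}$ & $1$ & $1 - |m_0|$ & $\frac{1}{1+|m_0|} - \beta(1 - |m_0|)$ \\
 $\beta = 1$, $h = 0$ & $1/4$ & $n^{3/4}$ & $3$ & $1$ & $1/3$ \\ \hline
\end{tabular}
\end{center}
In both rows $1 - \gamma = k\gamma$, $a = 1 - |m_0|$ and $l > 0$. Define two functions and a probability distribution on $\R$ by
\[ b(y) := l y^k, \qquad \Psi(y) := \frac{l\, y^{k+1}}{(k+1) a}, \qquad \mu(dy) \propto e^{-\Psi(y)} \, dy. \]
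At supercritical temperature $\mu$ is centred Gaussian with variance $a/l = (1-m_0^2)/(1 - \beta(1-m_0^2))$. At the critical temperature its density is proportional to $\exp(-y^4/12)$.

\begin{theorem}\label{thm:main}
Suppose $0 \leq \beta < 1$ and $h \in \R$, or $\beta = 1$ and $h = 0$. Let $(Y^n, J^n)$ be the stationary LMH chain, and let $(Y,J)$ be the zig-zag process~\eqref{eq:L} started from $\half \mu \otimes (\delta_{-1} + \delta_{+1})$. Then $(Y,J)$ is stationary, and it is the weak limit of $(Y^n,J^n)$ in the Skorohod space $D([0,\infty), \R \times \{-1,1\})$.

Moreover, the processes can be defined on one probability space such that almost surely, for every $T > 0$,
\begin{equation}\label{eq:pathwise}
 J^n = J \mbox{ on } [0,T] \mbox{ for all large } n, \quad \mbox{and} \quad \sup_{t \leq T} |Y^n(t) - Y(t)| \to 0.
\end{equation}
\end{theorem}

The first paragraph of Theorem~\ref{thm:main} comprises Theorems 3 and 4 of \cite{BR}. The case $\beta > 1$ was left aside there for lack of a concentration inequality, a question later taken up in \cite{Lu}. As our proof uses no such inequality, it extends with little effort. Let
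\[ I(m) := \tfrac{1+m}{2} \log(1+m) + \tfrac{1-m}{2} \log(1-m) - \beta \left( \half m^2 + hm \right), \quad m \in [-1,1]. \]

\begin{theorem}\label{thm:sub}
Suppose $\beta > 1$ and $h \neq 0$. Let $m_0$ be the global minimizer of $I$, and take the parameters from the first row of the table. Then all conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

\section{Proofs}

\subsection{The transition rates}
\label{sec:rates}

\begin{lemma}\label{lem:rates}
There is a continuous function $r : [-1,1] \to (0,\infty)$ with $r(m_0) = l$ such that
\begin{equation}\label{eq:bn}
 b_n(y) = r(m)\, y^k + O(n^{-\gamma}) \quad \mbox{uniformly in } y \in X^n.
\end{equation}
For every bounded $K \subset \R$, both $a_n(\cdot, \pm 1) - a$ and $b_n - b$ tend to zero uniformly on $K \cap X^n$.
\end{lemma}

\begin{proof}
For $u \in \R$ and $j = \pm 1$ we have
\[ 1 \wedge e^{2ju} = \frac{e^{ju}}{e^{|u|}} = \frac{1 + j \tanh u}{1 + |\tanh u|}. \]
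Since $s \mapsto 1 \wedge e^s$ is $1$-Lipschitz, the term $2\beta/n$ in~\eqref{eq:p} contributes $O(1/n)$. Hence, uniformly on $X^n$,
\[ a_n(y,j) = \frac{(1 - jm)(1 + j\theta(m))}{1 + |\theta(m)|} + O(1/n), \qquad b_n(y) = n^{1-\gamma}\, \frac{m - \theta(m)}{1 + |\theta(m)|} + O(n^{-\gamma}), \]
where the second formula follows from the first by subtraction. As $y^k = n^{1-\gamma}(m - m_0)^k$, we obtain~\eqref{eq:bn} with $r(m_0) := l$ and
\[ r(m) := \frac{m - \theta(m)}{(1 + |\theta(m)|)(m - m_0)^k}, \quad m \neq m_0. \]
This function is positive, because $k$ is odd and $m - \theta(m)$ has the sign of $m - m_0$. It is continuous at $m_0$: for $\beta < 1$ its limit there is $(1 - \beta(1-m_0^2))/(1+|m_0|) = l$, and at the critical temperature $m - \tanh m \sim m^3/3$.

Finally, $m \to m_0$ uniformly for $y \in K \cap X^n$. So, uniformly on this set, $r(m) \to l$ and $a_n(y,j) \to (1-m_0^2)/(1+|m_0|) = a$.
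\end{proof}

\subsection{The invariant distribution}

\begin{lemma}\label{lem:invariant}
The distributions $\mu^n$ converge weakly to $\mu$.
\end{lemma}

\begin{proof}
By~\eqref{eq:balance}, $\int p^n_- \varphi \, d\mu^n = \int p^n_+ \varphi(\cdot + \eps_n) \, d\mu^n$ for every $\varphi : \R \to \R$. Subtract $\int p^n_+ \varphi \, d\mu^n$ and multiply by $2/\eps_n$ to get
\begin{equation}\label{eq:parts}
 \int b_n(y) \varphi(y) \, \mu^n(dy) = \int a_n(y,+1)\, \frac{\varphi(y + \eps_n) - \varphi(y)}{\eps_n} \, \mu^n(dy).
\end{equation}
First take $\varphi(y) = y$. The right-hand side is at most $2$, and $|y| \leq 2n^{\gamma}$ on $X^n$, so~\eqref{eq:bn} yields
\[ (\min r) \int |y|^{k+1} \, \mu^n(dy) = O(1). \]
Thus $(\mu^n)$ is tight. Let $\nu$ be any subsequential limit.

Next take $\varphi = e^{\Psi} \psi$ with $\psi \in C_c^{\infty}(\R)$. By Lemma~\ref{lem:rates}, the two integrands in~\eqref{eq:parts} are $b\varphi + o(1)$ and $a\varphi' + o(1)$, uniformly on $X^n$. Since $a \Psi' = b$, passing to the limit gives
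\[ 0 = \int (a \varphi' - b \varphi) \, d\nu = a \int \psi' e^{\Psi} \, d\nu. \]
The locally finite measure $e^{\Psi} \nu$ thus has distributional derivative zero. It is therefore a multiple of Lebesgue measure, and $\nu = \mu$.
\end{proof}

\subsection{Coupling the paths}
\label{sec:coupling}

Let $N$ be a Poisson process of rate one, and let $\Xi$ be an independent Poisson point process on $(0,\infty)^2$ with Lebesgue intensity. We use the same $N$ and $\Xi$ for all $n$. Given initial conditions, let the positions evolve by
\[ Y(t) = Y(0) + a \int_0^t J(s) \, ds, \qquad Y^n(t) = Y^n(0) + \int_{(0,t]} J^n(s-) \, dS^n(s), \]
where the distance travelled by the chain is
\begin{equation}\label{eq:distance}
 S^n(t) := \eps_n\, N\left( \frac{1}{\eps_n} \int_0^t a_n(Y^n(s), J^n(s)) \, ds \right).
\end{equation}
The directions change only at the points $(t,u)$ of $\Xi$, according to the rule
\begin{equation}\label{eq:rule}
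\begin{aligned}
 J \mbox{ changes sign at time } t \quad & \Longleftrightarrow \quad u < J(t-)\, b(Y(t)), \\
 J^n \mbox{ changes sign at time } t \quad & \Longleftrightarrow \quad u < J^n(t-)\, b_n(Y^n(t-)).
\end{aligned}
\end{equation}
These rules determine the processes from one jump to the next. Jumps do not accumulate, because $X^n$ is finite and $|Y(t) - Y(0)| \leq at$.

The processes have the required laws. Indeed, at each jump of a given process, the unread part of $N$ and the future part of $\Xi$ are again independent Poisson processes, independent of its past. So for $(Y^n,J^n)$ the next step and the next switch compete with independent exponential clocks of rates~\eqref{eq:chain}. For $(Y,J)$ the next switch occurs at the first point of $\Xi$ under the graph of the switching rate, which gives~\eqref{eq:survival}.

\begin{lemma}\label{lem:paths}
Start $(Y^n,J^n)$ at $(y_n,j)$ and $(Y,J)$ at $(y,j)$, where $y_n \in X^n$ and $y_n \to y$. Then for every $T > 0$,~\eqref{eq:pathwise} holds almost surely.
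\end{lemma}

\begin{proof}
\emph{Step (i): the distance travelled.}
By the strong law of large numbers and monotonicity of $N$, almost surely $\eps_n N(s/\eps_n) \to s$ uniformly in $s \in [0,2T]$. Since $a_n \leq 2$, it follows that $\limsup_n S^n(T) \leq 2T$. Hence for large $n$ the position $Y^n$ stays in
\[ K := [y - 2T - 1,\, y + 2T + 1] \]
up to time $T$, and so does $Y$. By Lemma~\ref{lem:rates}, the integrand in~\eqref{eq:distance} then tends to $a$ uniformly on $[0,T]$, regardless of the values of $J^n$. Therefore, almost surely,
\[ \Delta_n := \sup_{t \leq T} |S^n(t) - at| \to 0. \]

\emph{Step (ii): the switches.}
Let $M := 1 + \max_K |b|$. For large $n$ we have $|b_n| \leq M$ on $K \cap X^n$. Up to time $T$, only points of $\Xi$ in $(0,T] \times (0,M)$ can then cause a switch of $J$ or $J^n$. Almost surely these points can be listed as $(t_1,u_1), \dots, (t_q,u_q)$, with
\[ 0 =: t_0 < t_1 < \dots < t_q < t_{q+1} := T. \]
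Given the times, the $u_i$ are independent and uniform on $(0,M)$, whereas $J(t_i-)\, b(Y(t_i))$ is a function of $u_1, \dots, u_{i-1}$. So almost surely there are no ties:
\begin{equation}\label{eq:ties}
 u_i \neq J(t_i-)\, b(Y(t_i)), \quad i = 1, \dots, q.
\end{equation}

Fix an outcome with all these properties. We show by induction on $i \leq q+1$ that $J^n = J$ on $[0,t_i)$ for all large $n$. This is clear for $i = 1$. Suppose it holds for $i$. Then for large $n$ and $t \leq t_i$,
\[ Y^n(t) - Y(t) = y_n - y + \int_{(0,t]} J(s-) \, d\left( S^n(s) - as \right). \]
The integrand is a constant sign on each of $(t_0,t_1], \dots, (t_{i-1},t_i]$, so
\begin{equation}\label{eq:close}
 \sup_{t \leq t_i} |Y^n(t) - Y(t)| \leq |y_n - y| + 2 i \Delta_n \to 0.
\end{equation}
If $i \leq q$, then~\eqref{eq:close} and Lemma~\ref{lem:rates} give $J^n(t_i-)\, b_n(Y^n(t_i-)) \to J(t_i-)\, b(Y(t_i))$. By~\eqref{eq:ties}, the two tests in~\eqref{eq:rule} at the point $(t_i,u_i)$ have the same result for large $n$. Hence $J^n = J$ on $[0,t_{i+1})$, which completes the induction.

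For large $n$ neither process switches at time $T$, so the case $i = q+1$, together with~\eqref{eq:close}, is~\eqref{eq:pathwise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Y^n(0)$ and $Y(0)$ be the quantile functions of $\mu^n$ and $\mu$, evaluated at one uniform random variable. By Lemma~\ref{lem:invariant}, $Y^n(0) \to Y(0)$ almost surely. Let $J^n(0) = J(0)$ be an independent uniform sign, and take $(N,\Xi)$ independent of these initial conditions.

Applying Lemma~\ref{lem:paths} conditionally on the initial conditions, for $T = 1, 2, \dots$, gives~\eqref{eq:pathwise}. Locally uniform convergence implies convergence in the Skorohod topology, so weak convergence follows.

For each $t$, the pair $(Y(t),J(t))$ is the almost sure limit of random variables with laws $\half \mu^n \otimes (\delta_{-1} + \delta_{+1})$. Its law is therefore $\half \mu \otimes (\delta_{-1} + \delta_{+1})$, and the Markov process $(Y,J)$ is stationary.
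\end{proof}

\subsection{Subcritical temperature regime}
\label{sec:sub}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
By symmetry assume $h > 0$, so that $I(-m) > I(m)$ for $m > 0$. On $[0,1)$ the derivative $I'(m) = \operatorname{artanh} m - \beta(m+h)$ is convex, negative at $0$, and tends to infinity at $1$. Hence $I$ has a unique global minimizer $m_0 \in (0,1)$, and it satisfies $m_0 = \theta(m_0)$ and $l = a I''(m_0) > 0$.

The proof of Lemma~\ref{lem:rates} now applies with $k = 1$, except that $r$ need not be positive away from $m_0$. That positivity was used only for tightness of $(\mu^n)$, so it suffices to prove tightness afresh.

Choose $\rho > 0$ such that $r(m) \geq l/2$ whenever $|m - m_0| \leq 2\rho$. In~\eqref{eq:parts} take
\[ \varphi(y) = \operatorname{sign}(y) \min\left( |y|, (2\rho\sqrt n - |y|)^+ \right), \]
which is $1$-Lipschitz and bounded by $\rho \sqrt n$ in absolute value. The right-hand side of~\eqref{eq:parts} is again at most $2$, so by~\eqref{eq:bn},
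\[ \frac l2 \int_{|y| \leq \rho\sqrt n} y^2 \, \mu^n(dy) = O(1). \]
It remains to show that $\mu^n(|y| > \rho \sqrt n) = \pi^n(|m^n - m_0| > \rho)$ tends to zero. By Stirling's formula, the configurations with magnetization $m$ have total weight
\[ \binom{n}{n(1+m)/2} e^{\beta n (m^2/2 + hm)} = 2^n e^{-n I(m) + O(\log n)}, \]
uniformly over the $n+1$ possible values of $m$. One of these values is within $2/n$ of $m_0$, and $I$ is continuous with unique minimizer $m_0$. So the probability in question is exponentially small.
\end{proof}

\end{document}
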